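# Variable Length Markov Chain Approximation of Hidden Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well variable length Markov chains (VLMC) describe a stationary hidden Markov process on a finite alphabet. The entropy lost by truncating the memory at $k$ letters is shown to decay exponentially in $k$ for every such process with finitely many hidden states. No positivity, irreducibility or filter stability is assumed. The same holds on a general state space if some multi-step transition density is square integrable. For finitely many hidden states and positive, Hölder continuous conditional probabilities, we find the exact exponent of the best trade-off between bias and dimension among VLMC's. The context algorithm attains it, when run with completed trees and a sufficiently large logarithmic cut-off.

In the latter setting we also bound the error of the VLMC bootstrap variance of a sample mean. For totally positive models the exponent of this bound is exact and smaller than $1/2$. For such models with two hidden states and letter matrices $M_a$, the VLMC bootstrap improves on the rate $n^{-1/3}$ of the blockwise bootstrap if $\sum_a(\det M_a)^{1/3}<1$, and it is worse by a power of $n$ if this sum exceeds one.

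*AMS subject classifications.* Primary 62M05; secondary 60G10, 62G09, 94A17, 37D35.

*Key words and phrases.* Blockwise bootstrap, context algorithm, entropy rate, exterior power, hidden Markov process, pressure, total positivity, VLMC bootstrap.

## 1 Introduction

A categorical time series is often a coarse view of a Markovian system: letters are merged, a real-valued signal is quantized, or a chain is observed with errors. The result is a hidden Markov process, and its memory is typically infinite.

Bühlmann and Wyner (1999) fit variable length Markov chains (VLMC) with the context algorithm of Rissanen (1983) and resample from the fit. Their theory assumes that the data come from a VLMC, whose dimension may grow. Two of their examples point beyond this assumption. The DNA analysis merges letters, and the bootstrap is tested on a quantized autoregression. They argue that variable length improves the trade-off between bias and variance, and their simulations suggest that the VLMC bootstrap is never inferior to the blockwise bootstrap of Künsch (1989). For hidden Markov data this raises three problems.

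*Problem 1:* Can every finite-state hidden Markov process be approximated at a rate which is polynomial in the number of contexts?

*Problem 2:* What is the exact rate, does variable length improve it, and does the context algorithm attain it?

*Problem 3:* Which of the two bootstraps is more accurate?

Problem 1 leads to an old question. Let $h_k$ be the conditional entropy of a letter given its $k$ predecessors, and let $h=\lim h_k$ be the entropy rate, studied by Blackwell (1957). Birch (1962) proved that $h_k-h$ decays exponentially if the hidden transition matrix is strictly positive. Travers and Crutchfield (2011) treated unifilar models, and Travers (2014) treated models with path-mergeable states. For an arbitrary model with $d$ states one has $h_k-h\le(\log d)/k$, cf. Sharan et al. (2018). To our knowledge, exponential decay has remained open in general. The obstacle is that the filter need not forget its initial condition (Kaijser, 1975).

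We prove exponential decay for *every* finite-state model, which answers Problem 1. The proof also covers hidden chains on general spaces with a square integrable transition density, such as Gaussian autoregressions. It uses a submultiplicative sum of second exterior powers. This device is due to Benoist et al. (2019), who used it for quantum trajectories under a purification hypothesis. Aragonés-Soria et al. (2021) applied it to conditional mutual information under the same hypothesis. Our observation is that no such hypothesis is needed once the model is reduced to the part which is visible in the law of the observations. There, martingale convergence takes its place.

For Problems 2 and 3 we assume finitely many hidden states, and conditional probabilities which are positive and Hölder continuous in the past. Consistency and oracle inequalities for context trees under infinite memory are known, see Ferrari and Wyner (2003), Csiszár and Talata (2006) and Belloni and Oliveira (2017). We determine the exponent itself, through a pressure function, and show that the context algorithm attains it. For totally positive models it is strictly better than the exponent of full Markov chains, apart from an algebraic exception which cannot occur with two hidden states. The method is related to adaptive partitioning (Birman and Solomjak, 1967) and to pressure formulae in quantization (Lindsay and Mauldin, 2002). Feng and Meng (2026) study memory costs for finite-state generators which are not confined to contexts.

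Concerning Problem 3, Bühlmann (2002) gave conditions under which the VLMC bootstrap outperforms the blockwise method for processes of infinite memory. Collet et al. (2005) proved validity of a related scheme under fast exponential loss of memory. We obtain an upper bound for the error of the bootstrap variance of a sample mean, and a lower bound with the same exponent for totally positive models. It follows that neither method dominates. For example, take a symmetric binary Markov chain with lag one correlation $0<\rho<1$, and flip each letter independently with probability $0<\varepsilon<1/2$. With a sufficiently large logarithmic cut-off, the VLMC bootstrap has the better rate if $8\rho\varepsilon(1-\varepsilon)<1$, and the worse rate if $8\rho\varepsilon(1-\varepsilon)>1$.

Section 2 contains the definitions. Section 3 treats approximation and the context algorithm, and section 4 treats the bootstrap. The proofs are collected in section 5.

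## 2 Hidden Markov processes and context trees

Let $\mathcal X$ be a finite alphabet with $|\mathcal X|\ge2$. We write words with the oldest letter first. For a stationary process $(X_t)_{t\in\mathbb Z}$ put $P(w)=\mathbb P[X_1^{|w|}=w]$ and $P(v|w)=P(wv)/P(w)$. The set of pasts $x=x_{-\infty}^0$ ending in $w$ is denoted by $[w]$, and
$$g(a|x)=\mathbb P[X_1=a\,|\,X_{-\infty}^0=x].$$
For functions on $\mathcal X$, $\|\cdot\|$ is the $L_1$-norm.

**Definition 2.1** *Let $(Z_t)_{t\in\mathbb Z}$ be a stationary Markov chain on a standard Borel space, with marginal law $\pi$ and transition operator $T$. Suppose that given $(Z_t)$ the letters $X_t$ are independent, with laws $p(\cdot|Z_t)$. Then $(X_t)$ is called a hidden Markov process.*

Deterministic functions of $Z_t$ are included. So are letters attached to transitions, after enlarging the state. On $L_2(\pi)$ define
$$(M_a\varphi)(z)=\mathbb E[p(a|Z_1)\varphi(Z_1)\,|\,Z_0=z],\qquad M_w=M_{w_1}\cdots M_{w_k}.$$
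These operators preserve positivity, $\sum_{|w|=k}M_w=T^k$, and $P(w)=\langle1,M_w1\rangle$. For finitely many states, $M_a$ is the matrix with entries $T(z,z')p(a|z')$. Our most general assumption is the following.

**(A1)** For some $r\ge1$, the law of $(Z_0,Z_r)$ has a square integrable density with respect to $\pi\otimes\pi$.

**Example 2.1** Every finite state space satisfies (A1). So does every block factor $X_t=\chi(U_{t-r+1},\dots,U_t)$ of i.i.d. variables, for which the density equals one.

**Example 2.2** Consider a stationary autoregression
$$Y_t=\sum_{i=1}^{p}a_iY_{t-i}+b(Y_{t-1},\dots,Y_{t-p})+\epsilon_t$$
with stable linear part, bounded measurable $b$, and standard normal innovations. Then $Z_t=(Y_t,\dots,Y_{t-p+1})$ satisfies (A1), see section 5. Thus every quantization of $(Y_t)$ is covered. Model (M7) of Bühlmann and Wyner is of a similar kind, but its nonlinear term is unbounded and we have not verified (A1) for it.

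### 2.1 The reduced model

Let $\mathcal R$ and $\mathcal L$ be the closed linear spans of the functions $M_v1$ and $M_u^*1$, respectively, over all words $u,v$. Put $\mathcal N=\mathcal R\cap\mathcal L^\perp$, and let $\Pi$ be the orthogonal projection onto $\mathcal H=\mathcal R\ominus\mathcal N$. Define
$$A_w=\Pi M_w\Pi,\qquad D(w)=s_1(A_w)s_2(A_w)=\|{\wedge^2}A_w\|,\tag{2.1}$$
where $s_1$ is the operator norm and $s_2$ is the distance to the operators of rank at most one. This is a Hilbert space form of the classical minimal realization, cf. Heller (1965). Clearly $D(w)\le\|{\wedge^2}M_w\|$.

### 2.2 Context trees

A tree is specified by a finite set of words, its *internal nodes*, which contains all suffixes of its members. Its set $\tau$ of *contexts* consists of the words $bw$, $b\in\mathcal X$, for which $w$ is internal and $bw$ is not. If there is no internal node, the empty word is the only context. The sets $[w]$, $w\in\tau$, partition the pasts. The Kullback-Leibler bias of the best VLMC with these contexts is
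$$B(\tau)=\sum_{w\in\tau}\int_{[w]}\mathrm{KL}\big(g(\cdot|x)\,\|\,P(\cdot|w)\big)\,dP(x).$$
For the full tree of depth $k$ it equals $h_k-h$. The number of parameters is proportional to $|\tau|$. We therefore measure the best trade-offs at sample size $n$ by
$$R_n=\min_\tau\{B(\tau)+|\tau|/n\},\qquad R_n^{\rm full}=\min_k\{h_k-h+|\mathcal X|^k/n\}.$$

## 3 Approximation and the context algorithm

### 3.1 Exponential loss of memory

**Theorem 3.1** *Let $(X_t)$ be a hidden Markov process satisfying (A1), for instance any one with finitely many hidden states. Then there are $C<\infty$ and $\gamma<1$, depending on the process, such that*
$$h_k-h\le C\gamma^k\quad\text{for all }k.$$
*Consequently $R_n\le R_n^{\rm full}=O(n^{-c})$ for some $c>0$.*

**Remark 3.1.** The conditional mutual information between $X_{-\infty}^0$ and $X_{k+1}^\infty$ given $X_1^k$ equals $\sum_{j\ge k}(h_j-h)$. It is therefore exponentially small as well.

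**Remark 3.2.** Some assumption is needed on infinite state spaces, because every stationary process is a hidden Markov process with its own past as the state.

### 3.2 The context algorithm

Given $X_1,\dots,X_n$, let $N(w,a)$ be the number of occurrences of $wa$. Put $N(w)=\sum_aN(w,a)$, $\hat P(a|w)=N(w,a)/N(w)$, and
$$\Delta_{bw}=N(bw)\,\mathrm{KL}\big(\hat P(\cdot|bw)\,\|\,\hat P(\cdot|w)\big).$$

**Step 1** Grow the tree of all words $w$ with $N(w)\ge2$.

**Step 2** Remove terminal nodes $bw$ with $\Delta_{bw}<K_n$, for as long as this is possible.

**Step 3** Add the siblings of all remaining nodes. Call the resulting set of contexts $\hat\tau$.

**Step 4** For $w\in\hat\tau$ and $x\in[w]$ put $\hat g(\cdot|x)=\hat P(\cdot|w)$, or the uniform law if $N(w)=0$.

This is the algorithm of Bühlmann and Wyner (1999) with the completion in Step 3 added. In their version, a removed node uses the frequencies of its parent even if a sibling survives. There is no depth restriction. We assume
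$$K_n\ge C_0\log n,\qquad K_n=n^{o(1)},\tag{3.1}$$
where $C_0$ is a sufficiently large constant depending on the process. A cut-off such as $\log n\log\log n$ eventually satisfies (3.1) for every process.

### 3.3 Exact exponents

Let $\lambda(w)=\sup_{x,x'\in[w]}\|g(\cdot|x)-g(\cdot|x')\|$. We use two further assumptions.

**(A2)** The hidden state space is finite. For some version of $g$ and constants $c_0>0$, $C<\infty$, $\gamma<1$, we have $g\ge c_0$ and $\lambda(w)\le C\gamma^{|w|}$.

**(A3)** The hidden states are $1,\dots,d$ with $d\ge2$, and $\mathcal X$ is ordered. The matrices $T$ and $(p(a|z))$ have positive entries. All $2\times2$ minors of $T$ are positive, and those of $(p(a|z))$ are nonnegative. For the function $f:\mathcal X\to\mathbb R$ under consideration, $\bar f(z)=\sum_af(a)p(a|z)$ is strictly increasing.

**Remark 3.3.** Assumption (A2) holds if $T$ is a strictly positive matrix and every letter can occur, by the contraction argument of Birch (1962). In particular (A3) implies (A2). It also holds when letters of a finite order VLMC with positive transition probabilities are merged, cf. Chazottes and Ugalde (2011).

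**Remark 3.4.** Assumption (A3) is total positivity of order two (Karlin, 1968). For a two-state model with positive entries it only requires $\det T>0$ and $\bar f(1)\ne\bar f(2)$, since we can order the letters by likelihood ratio and change the sign of $f$.

Under (A2), define for $\alpha>0$ and real $\beta$ the pressure
$$\Psi(\alpha,\beta)=\lim_{k\to\infty}\frac1k\log\sum_{|w|=k}D(w)^\alpha P(w)^\beta\in[-\infty,\infty).\tag{3.2}$$
The limit exists by submultiplicativity, see section 5. Put
$$q=\inf\{s\in(0,1]:\Psi(2s,-3s)<0\},\qquad q_{\rm full}=\frac{\log|\mathcal X|}{\log|\mathcal X|-\Psi(2,-3)}.$$

**Theorem 3.2** *Assume (A2). Then $q\le q_{\rm full}<1$, and the following hold.*

*(i) $R_n=n^{q-1+o(1)}$ and $R_n^{\rm full}=n^{q_{\rm full}-1+o(1)}$.*

*(ii) Under (3.1), the context algorithm satisfies*
$$|\hat\tau|=n^{q+o_P(1)},\qquad\int\mathrm{KL}\big(g(\cdot|x)\,\|\,\hat g(\cdot|x)\big)\,dP(x)\le n^{q-1+o_P(1)}.$$

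*(iii) Suppose that (A3) holds for some $f$. Let $\mu_1(w)\ge\mu_2(w)$ be the two largest moduli of eigenvalues of $M_w$. Then $q<q_{\rm full}$, unless there is a constant $c$ with $\mu_2(w)^2/\mu_1(w)=c^{|w|}$ for all $w$. For $d=2$ we always have $q<q_{\rm full}$.*

Thus variable length can gain a power of $n$ even when no past has a finite context.

## 4 The VLMC bootstrap

Let $X_1^*,\dots,X_n^*$ be drawn from the stationary VLMC with transition probabilities $\hat g$. Under (A2) and (3.1), $\hat g$ is positive with probability tending to one, so this law is unique. For $f:\mathcal X\to\mathbb R$ consider
$$\sigma_n^2=n^{-1}\mathrm{Var}\Big(\sum_{t=1}^nf(X_t)\Big),\qquad\hat\sigma_n^2=n^{-1}\mathrm{Var}^*\Big(\sum_{t=1}^nf(X_t^*)\Big).$$

### 4.1 Rate of convergence

Define
$$\theta=\sup\{s\in[0,1/2):\Psi(1-2s,3s-1)<0\}.$$

**Theorem 4.1** *Let the cut-off satisfy (3.1).*

*(i) Under (A2), $\theta>0$ and $|\hat\sigma_n^2-\sigma_n^2|\le n^{-\theta+o_P(1)}$.*

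*(ii) Under (A3), $\theta$ is the unique root of $\Psi(1-2s,3s-1)=0$ in $(0,1/2)$. With probability tending to one $\hat\sigma_n^2<\sigma_n^2$, and*
$$\sigma_n^2-\hat\sigma_n^2=n^{-\theta+o_P(1)}.$$

**Remark 4.1.** The algorithm stops at $w$ when the squared error $P(w)\lambda(w)^2$ falls to about $K_n/n$, which is right for prediction. The bootstrap variance, however, loses a covariance of first order $P(w)\lambda(w)$ at every context. Under (A3) all these losses have the same sign. Hence exponential decay of the memory does not by itself give rates arbitrarily close to $n^{-1/2}$ for this algorithm.

### 4.2 Comparison with the blockwise bootstrap

With blocklength $l$, the blockwise variance estimate has asymptotic bias $-l^{-1}\sum_j|j|\,\mathrm{Cov}(f(X_0),f(X_j))$ and variance of order $l/n$ (Künsch, 1989). Under (A3) the covariances are positive, so its best root mean square error is of exact order $n^{-1/3}$. At $s=1/3$ the factor $P(w)^{3s-1}$ disappears from the pressure, and this makes the comparison explicit.

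**Corollary 4.1** *(i) Under (A2), $\theta>1/3$ if $\sum_{|w|=k}\|{\wedge^2}M_w\|^{1/3}<1$ for some $k$.*

*(ii) Under (A3) with $d=2$, let*
$$\kappa=\sum_{a\in\mathcal X}(\det M_a)^{1/3}=(\det T)^{1/3}\sum_{a\in\mathcal X}\{p(a|1)p(a|2)\}^{1/3}.$$
*Then $\theta>1/3$ if $\kappa<1$, $\theta=1/3$ if $\kappa=1$, and $\theta<1/3$ if $\kappa>1$.*

**Example 4.1** For the noisy binary chain of section 1 we have $\kappa^3=8\rho\varepsilon(1-\varepsilon)$. If $\rho\le1/2$, the VLMC bootstrap has the better rate at every noise level. If $\rho=0.9$, it has the better rate for $\varepsilon<1/6$ and the worse rate for $\varepsilon>1/6$. Since $\varepsilon^{|w|}\le P(w)\le(1-\varepsilon)^{|w|}$,
$$\theta\to\frac{\log(1/\rho)}{\log2+2\log(1/\rho)}\qquad(\varepsilon\to1/2).$$
So $\theta$ can be arbitrarily small.

## 5 Proofs

Constants $c,C>0$ and $\gamma<1$ depend only on the process and on $f$, and may change from line to line. We write $\asymp$ for equality up to such factors.

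**Proof of Theorem 3.1.**

The spaces $\mathcal R$ and $\mathcal N$ are invariant under every $M_a$, and $\psi-\Pi\psi\in\mathcal N$ for $\psi\in\mathcal R$. Therefore
$$A_{uv}=A_uA_v,\qquad D(uv)\le D(u)D(v).\tag{5.1}$$
Put $\varphi_u=\Pi M_u^*1$ and $\psi_v=\Pi M_v1$. These vectors have norm at most one. The $\psi_v$ span a dense subspace of $\mathcal H$. So do the $\varphi_u$, because an element of $\mathcal H$ orthogonal to all of them lies in $\mathcal N$. Since $\mathcal N\perp\mathcal L$,
$$\langle\varphi_u,A_w\psi_v\rangle=P(uwv).\tag{5.2}$$

Words with $P(w)=0$ have $M_w=0$ and are omitted from all sums. Define $R_w$ on $\mathcal H$ by
$$\langle\varphi,R_w\psi\rangle=\langle\varphi,M_w\psi\rangle-\frac{\langle\varphi,M_w1\rangle\langle1,M_w\psi\rangle}{P(w)}.$$
It differs from $A_w$ by an operator of rank at most one, and
$$\langle\varphi_u,R_w\psi_v\rangle=P(uwv)-P(uw)P(v|w).\tag{5.3}$$

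**Lemma 5.1** *For all $\varphi,\psi\in\mathcal H$, $\ \sum_{|w|=k}|\langle\varphi,R_w\psi\rangle|\to0$ as $k\to\infty$.*

Proof: The sum equals $\mathbb E|\mathrm{Cov}(\varphi(Z_0),\psi(Z_k)\,|\,X_1^k)|$. This is at most $\|\varphi\|_2\|\psi\|_2$ for every $k$. By bilinearity and density it suffices to take $\varphi=\varphi_u$ and $\psi=\psi_v$. By (5.3) the sum is then at most
$$\mathbb E\big|P(v|X_{-k-|u|+1}^0)-P(v|X_{-k+1}^0)\big|,$$
which tends to zero by martingale convergence. □

**Lemma 5.2** *For Hilbert-Schmidt operators $B,B'$ on $L_2(\pi)$ and every $k$,*
$$\sum_{|w|=k}\|BA_wB'\|\le\|B\|_{HS}\|B'\|_{HS}.$$

Proof: Let $G'(z)$ be the $L_2$-norm of the kernel of $\Pi B'$ as a function of its second argument. Then $|\Pi B'\psi|\le G'$ almost everywhere for every unit vector $\psi$, and $\|G'\|_2\le\|B'\|_{HS}$. Define $G$ in the same way from $\Pi B^*$. As $M_w$ preserves positivity, $\|BA_wB'\|\le\langle G,M_wG'\rangle$. These bounds add up to $\langle G,T^kG'\rangle\le\|G\|_2\|G'\|_2$. □

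Let $|u|=|v|=r$. The kernels of $M_u$ and $M_v$ lie between zero and the density in (A1). Hence $A_u$ and $A_v$ are Hilbert-Schmidt contractions. There are finitely many such $u,v$, so Lemma 5.2 shows that $\sum_{|w|=k}s_1(A_w)$ is bounded in $k$.

Let $\Pi_j$ project onto the first $j$ vectors of an orthonormal basis of $\mathcal H$, with $\Pi_j=\Pi$ if $j\ge\dim\mathcal H$. Then
$$s_2(A_{uwv})\le\|\Pi_jR_w\Pi_j\|+\|A_u(\Pi-\Pi_j)A_wA_v\|+\|A_u\Pi_jA_w(\Pi-\Pi_j)A_v\|.$$
Sum over $|w|=k$. For fixed $j$, the first sum tends to zero as $k\to\infty$, by Lemma 5.1. The other two tend to zero as $j\to\infty$, uniformly in $k$, by Lemma 5.2. Thus $\sum_{|w|=k}s_2(A_w)\to0$, and the Cauchy-Schwarz inequality gives
$$F(k):=\sum_{|w|=k}D(w)^{1/2}\to0.$$
By (5.1), $F(k+k')\le F(k)F(k')$. As $F(k)<1$ for some $k$, we conclude that $F(k)\le C\gamma^k$.

For letters $a,b$ put $\delta_w(b,a)=P(bwa)-P(bw)P(a|w)$. By (5.2), $P(w)\delta_w(b,a)$ is a $2\times2$ determinant of matrix coefficients of $A_w$, so its modulus is at most $D(w)$. Also $|\delta_w(b,a)|\le P(w)$. Hence $|\delta_w(b,a)|\le D(w)^{1/2}$.

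Now $h_k-h_{k+1}$ is the conditional mutual information of $X_0$ and $X_{k+1}$ given $X_1^k$. Given $X_1^k=w$, their joint law differs from the product of its marginals by $\delta_w/P(w)$. Entropy on a finite simplex is Hölder continuous with exponent $1/2$. By Jensen's inequality,
$$h_k-h_{k+1}\le C\Big(\sum_{|w|=k}\sum_{a,b}|\delta_w(b,a)|\Big)^{1/2}\le CF(k)^{1/2}.$$
Summing from $k$ onwards proves the exponential bound. For the last assertion take $|\mathcal X|^k\asymp n^{1/2}$. □

**Verification of Example 2.2.**

Let $\Phi$ be the companion matrix of the linear part, $\Gamma_j$ its $j$-step covariance matrix, and $\Gamma=\lim\Gamma_j$. Write $\phi_\Sigma$ for the centered normal density with covariance $\Sigma$. Since $b$ is bounded, for each $0<\eta<1$ the $p$-step density from $z$ to $y$ lies between constant multiples of $\phi_{(1-\eta)\Gamma_p}(y-\Phi^pz)$ and $\phi_{(1+\eta)\Gamma_p}(y-\Phi^pz)$.

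Moreover, $Z_j-\Phi^jZ_0$ is a $\mathcal N(0,\Gamma_j)$ vector plus a uniformly bounded term. Bounded shifts can be absorbed by increasing $\eta$. Convolution therefore gives, for the stationary density and the $j$-step density $k_j$ with $j\ge p$,
$$c\phi_{3\Gamma/4}\le\pi\le C\phi_{5\Gamma/4},\qquad k_j(z,y)\le C\phi_{5\Gamma/4}(y-\Phi^jz).$$
It follows that $\int k_j(z,y)^2\pi(y)^{-1}dy\le C\exp(C|\Phi^jz|^2)$. This is $\pi$-integrable for large $j$. □

**Proof of Theorem 3.2.**

Under (A2) the process is the Gibbs measure of the Hölder potential $\log g$. We use the following standard properties (Bowen, 1975, Ch. 1):
$$P(uv)\asymp P(u)P(v),\qquad\big|\mathbb P[E\,|\,X_{-\infty}^0=x]-\mathbb P[E]\big|\le C\gamma^j\,\mathbb P[E],\tag{5.4}$$
for all words $u,v$, all pasts $x$, all $j\ge1$ and all $E\in\sigma(X_j^\infty)$. Also $c_0^{|w|}\le P(w)\le(1-c_0)^{|w|}$, and hence
$$\lambda(w)\le CP(w)^{c}.\tag{5.5}$$
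By (5.1) and (5.4), the sums in (3.2) are submultiplicative up to a constant. By Fekete's lemma the limit exists, and $\sum_wD(w)^\alpha P(w)^\beta$ is finite if and only if $\Psi(\alpha,\beta)<0$.

Choose $k_0$ such that the $\varphi_u$ with $|u|\le k_0$ span $\mathcal H$, and likewise the $\psi_v$ with $|v|\le k_0$.

**Lemma 5.3** *Under (A2),*
$$\lambda(w)\le C\max_{|u|\le k_0}\|P(\cdot|uw)-P(\cdot|w)\|,\tag{5.6}$$
$$c\lambda(w)\le D(w)/P(w)^2\le C\max_{|v|\le k_0}\lambda(wv).\tag{5.7}$$

Proof: For any word $u$ we have $0\le\langle\varphi_u,\psi_v\rangle=P(uv)\le P(u)$. Hence $\varphi_u$ is a combination of the $\varphi_{u'}$, $|u'|\le k_0$, with coefficients $O(P(u))$. Insert this in (5.3) with $v=a$, and divide by $P(uw)\asymp P(u)P(w)$. This bounds $\|P(\cdot|uw)-P(\cdot|w)\|$ by the right side of (5.6), for every $u$. Letting $|u|\to\infty$ gives (5.6).

The first inequality in (5.7) follows from (5.6) and $|P(uwa)P(w)-P(uw)P(wa)|\le D(w)$. For the second, (5.2) gives $s_1(A_w)\le CP(w)$, and (5.3) gives
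$$s_2(A_w)\le\|R_w\|\le CP(w)\max_{|u|,|v|\le k_0}|P(v|uw)-P(v|w)|.$$
Factorizing the conditional probabilities, the last difference is at most $\sum_{j<|v|}\lambda(wv_1\cdots v_j)$. □

Put
$$e(w)=D(w)^2/P(w)^3,\qquad\mathcal I(\delta)=\{w:P(w)\lambda(w)^2\ge\delta\}.$$
The set $\mathcal I(\delta)$ contains the suffixes of its members, and these have length $O(\log(1/\delta))$. By (5.7), $e(w)\le CP(w)\gamma^{|w|}$. Thus $\Psi(2s,-3s)$, which is the growth rate of $\sum_{|w|=k}e(w)^s$, is nonincreasing in $s$ and negative at $s=1$.

**Lemma 5.4** *(i) Let $G\ge0$ satisfy $G(uv)\le CG(u)G(v)$ and $\sum_wG(w)=\infty$. Then $\sum_{w\in\tau}G(w)\ge1/C$ for every tree having an internal node.*

*(ii) Under (A2), $1+|\mathcal I(\delta)|=\delta^{-q+o(1)}$ as $\delta\to0$.*

Proof: (i) Every word can be cut, from the right, into contexts of $\tau$ and a remainder which is an internal node. If $C\sum_{w\in\tau}G(w)<1$, a geometric series gives $\sum_wG(w)<\infty$.

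(ii) For $s>q$, (5.7) gives $|\mathcal I(\delta)|\le C\delta^{-s}\sum_we(w)^s=O(\delta^{-s})$. For $0<s<q$, take the tree whose internal nodes are the words all of whose suffixes satisfy $e\ge\delta$. Its contexts have $e<\delta$. By (i) with $G=e^s$, there are at least $c\delta^{-s}$ of them for small $\delta$, and so there are at least $c\delta^{-s}$ internal nodes. By (5.7) and (5.4), each internal node $w$ has an extension $wv\in\mathcal I(c\delta)$ with $|v|\le k_0$. At most $k_0+1$ nodes give the same extension. □

We now prove assertion (i). On a context $w$, the integral defining $B(\tau)$ is at most $CP(w)\lambda(w)^2$, since $g\ge c_0$. Conversely, let $w$ be any word which is not internal, so that the predictor is constant on $[w]$. Apply the inequalities of Pinsker and Jensen on $[w]$ and on the sets $[uw]$, $|u|\le k_0$. With (5.6), this shows that $[w]$ contributes at least $cP(w)\lambda(w)^2$ to $B(\tau)$.

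The tree with internal nodes $\mathcal I(1/n)$ thus gives $R_n\le C(1+|\mathcal I(1/n)|)/n$. For an arbitrary tree, at least $|\mathcal I(1/n)|-|\tau|$ members of $\mathcal I(1/n)$ are not internal. A fraction $c/\log n$ of them have a common length, and their sets $[w]$ are disjoint. Hence $R_n\ge c(1+|\mathcal I(1/n)|)/(n\log n)$. Lemma 5.4 now gives the exponent of $R_n$.

The same bounds give $h_k-h\asymp\sum_{|w|=k}P(w)\lambda(w)^2$. By (5.7) and the monotonicity of $h_k$, this is $\asymp\sum_{|w|=k}e(w)$. Thus $k^{-1}\log(h_k-h)\to\Psi(2,-3)$, and minimizing over $k$ gives the exponent of $R_n^{\rm full}$. Finally $q\le q_{\rm full}$ because $R_n\le R_n^{\rm full}$.

For assertion (ii) we locate the fitted tree. From now on let $\delta=K_n/n$ and $\nu_w=\{\log n/(nP(w))\}^{1/2}$, and let $\hat{\mathcal I}$ be the set of internal nodes of $\hat\tau$. Let $m=\lceil C_1\log n\rceil$, with $C_1$ so large that $(1-c_0)^m$ and $\gamma^m$ are at most $n^{-3}$.

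**Lemma 5.5** *Assume (A2) and (3.1). With probability tending to one, and with constants not depending on $C_0$,*
$$\mathcal I(C\delta)\subseteq\hat{\mathcal I}\subseteq\mathcal I(c\delta).\tag{5.8}$$
*Moreover, every $w\in\hat{\mathcal I}\cup\hat\tau$ satisfies $|w|\le m$, $\ \nu_w^2\le\delta/P(w)\le n^{-c}$, and*
$$\Big|\frac{N(w)}{nP(w)}-1\Big|+\|\hat P(\cdot|w)-P(\cdot|w)\|\le C\nu_w.\tag{5.9}$$

Proof: We work on three events, each of probability tending to one.

(a) *No word of length $m$ occurs twice.* Revealing the letters successively shows that this fails with probability at most $n^2(1-c_0)^m$.

(b) *For all words with $|w|\le m$ and $N(w)\ge1$,*
$$\|\hat P(\cdot|w)-\bar g_w\|\le C(\log n/N(w))^{1/2},$$
*where $\bar g_w$ is the average of $g(\cdot|X_{-\infty}^{t-1})$ over the times $t$ counted by $N(w)$.* Indeed, $S=N(w,a)-N(w)\bar g_w(a)$ is the final value of a martingale. Hoeffding's lemma gives $\mathbb E\exp(sS-s^2N(w)/8)\le1$. Hence $\mathbb P[|S|\ge yj^{1/2},N(w)=j]\le2e^{-2y^2}$. A union bound over the polynomially many $(w,a,j)$ gives (b).

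(c) *For $|w|\le m$ and all $a$, $\ |N(w,a)-nP(wa)|\le C\{(nP(wa)\log n)^{1/2}+\log^2n\}$.* To see this, split time into blocks of length $3m$. By (5.4), the joint law of the counts in alternate blocks is at most $(1+n^{-2})^n$ times the product law. Each block count is at most $3m$. Its variance is at most $CmP(wa)$: the covariance of the indicators at a lag $j\le|wa|$ is at most $P(wa)(1-c_0)^j$ in modulus, and (5.4) controls larger lags. Bernstein's inequality and a union bound give (c).

By (c), (5.9) holds whenever $nP(w)\ge\log^3n$.

Next we show that
$$\Delta_{bw}\le C\{\log n+nP(w)\lambda(w)^2\}.\tag{5.10}$$
By (a) only words with $|bw|<m$ matter. We always have $\Delta_{bw}\le N(bw)\log\{N(w)/N(bw)\}\le N(w)$. So we may assume that $N(w)$ exceeds a large multiple of $\log n$. Then $\hat P(\cdot|w)\ge c_0/2$ by (b). Bounding the divergence by the $\chi^2$-distance and using (b) again gives $\Delta_{bw}\le C\{\log n+N(w)\lambda(w)^2\}$. If $nP(w)\ge\log^3n$, then $N(w)\le2nP(w)$. Otherwise $N(w)\lambda(w)^2\le1$, by (c) and (5.5). This proves (5.10).

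An internal node is a suffix of some $w$ with $\Delta_{bw}\ge K_n$. For large $C_0$, (5.10) therefore gives the second inclusion in (5.8).

Now let $w\notin\hat{\mathcal I}$. We claim that
$$\|P(\cdot|bw)-P(\cdot|w)\|\le C(\delta/P(w))^{1/2}\quad\text{for all }b.$$
If $nP(w)\ge\log^4n$, then $N(bw)\ge2$ and so $\Delta_{bw}<K_n$. The claim follows from Pinsker's inequality and (5.9). If $nP(w)<\log^4n$, it follows from (5.5). The claim applies also to every $uw$, since these words are not internal either. By (5.6) we get $P(w)\lambda(w)^2\le C\delta$, which is the first inclusion.

Finally, (5.5) shows that members of $\mathcal I(c\delta)$ and their children have $P(w)\ge c\delta^{1-c}$. This gives the remaining statements. □

By Lemma 5.5,
$$\|\hat g(\cdot|x)-g(\cdot|x)\|\le\lambda(w)+C\nu_w\le C(\delta/P(w))^{1/2}\le n^{-c}\qquad(w\in\hat\tau,\ x\in[w]).\tag{5.11}$$
Hence $\hat g\ge c_0/2$, and the Kullback-Leibler loss is at most $C\delta|\hat\tau|$. Assertion (ii) follows from (5.8) and Lemma 5.4.

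For assertion (iii) we record some consequences of (A3). A stochastic matrix with nonnegative $2\times2$ minors maps nondecreasing functions to nondecreasing functions. With positive minors it also preserves strict monotonicity (Karlin, 1968). This applies to $T$ and to its time reversal.

Given $X_{-k+1}^0=w$, the pair $(Z_{-k},Z_0)$ has law $J(z,y)=\pi(z)M_w(z,y)/P(w)$. The Cauchy-Binet formula gives
$$\begin{aligned}\mathrm{Cov}(\varphi(Z_{-k}),\psi(Z_0)\,|\,w)=\sum_{z<z',\,y<y'}&(\varphi(z')-\varphi(z))(\psi(y')-\psi(y))\\&\times\{J(z,y)J(z',y')-J(z,y')J(z',y)\}.\end{aligned}\tag{5.12}$$
The matrices $\wedge^2M_a$ have positive entries, so the minors in (5.12) are nonnegative and their sum is $\asymp\|{\wedge^2}M_w\|/P(w)^2$. For $\varphi=\bar f$ and $\psi=T\bar f$, the left side equals $\mathrm{Cov}(f(X_{-k}),f(X_1)\,|\,w)$, which is at most $C\lambda(w)$. With (5.7) we obtain
$$\lambda(w)\asymp D(w)/P(w)^2\asymp\|{\wedge^2}M_w\|/P(w)^2.\tag{5.13}$$

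Both $P(w)$ and $D(w)$ are now comparable to norms of products of positive matrices. In particular
$$e(uv)\asymp e(u)e(v),\qquad e(w)\ge c^{|w|+1}.\tag{5.14}$$
Positive matrices contract the Hilbert projective metric. Therefore $\log e(w)$ is, up to a bounded error, the Birkhoff sum of a Hölder function $\chi$, and $\Psi(2s,-3s)$ is the pressure of $s\chi$. This pressure is strictly convex in $s$ unless $\chi$ is cohomologous to a constant (Parry and Pollicott, 1990, Ch. 4). It equals $\log|\mathcal X|$ at $s=0$, and its chord over $[0,1]$ vanishes at $q_{\rm full}$. Strict convexity thus gives $q<q_{\rm full}$.

In the exceptional case $e(w)\asymp c^{|w|}$. Applying this to the powers of a word yields $\mu_2(w)^2/\mu_1(w)=c^{|w|}$. If $d=2$, then $D(w)\asymp\prod_i\det M_{w_i}$, so the exception would force $P(w)\asymp\prod_ic_{w_i}$ for some numbers $c_a>0$. Summing over $|w|=k$ shows that $\sum_ac_a=1$. The law of the process would then be equivalent to an i.i.d. law, and by ergodicity equal to it. This contradicts $\mathrm{Cov}(f(X_0),f(X_1))>0$. □

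**Proof of Theorem 4.1.**

We fix a sample in the event of Lemma 5.5. All expectations below refer to an independent copy of the process. Assume $\mathbb Ef(X_0)=0$, write $f_i=f(X_i)$, and put
$$\varepsilon_\infty=\sup_x\|\hat g(\cdot|x)-g(\cdot|x)\|\le n^{-c},\qquad\varepsilon_1=\int\|\hat g(\cdot|x)-g(\cdot|x)\|\,dP(x).$$
Let $L$ be a sufficiently large fixed multiple of $m$. Put $S^-=\sum_{-L<i\le0}f_i$ and $S^+=\sum_{1\le i\le L}f_i$. Let $U(x,a)$ and $V(x,a)$ be the conditional means of $S^+$ and $(S^+)^2$, given the past $x$ and $X_1=a$. For a function $\zeta(a|x)$ define the linear functional
$$\Lambda(\zeta)=\sum_a\int\zeta(a|x)\{2S^-(x)U(x,a)+V(x,a)\}\,dP(x).$$
Clearly $|\Lambda(\zeta)|\le CL^2\int\|\zeta(\cdot|x)\|\,dP(x)$.

**Lemma 5.6** *Under (A2), $\ \hat\sigma_n^2-\sigma_n^2=\Lambda(\hat g-g)+O(L^3\varepsilon_\infty\varepsilon_1+L^2/n)$.*

Proof: From any past, the laws of the next $2m$ letters under $\hat g$ and $g$ differ by at most $2m\varepsilon_\infty$ in total variation. By (5.4), the law of the last $m$ of these letters under $\hat g$ is within $n^{-c}$ of a law which does not depend on the past. The fitted chain has order at most $m$, so this contraction can be iterated. For large $L/m$, its law from time $jL$ on is within $n^{-2j}$ of its stationary law, for all $j\ge1$ and all pasts. Hence $\hat\sigma_n^2$ is the sum of its autocovariances at lags $|j|\le L$, up to $O(L^2/n)$. By (5.4) the same is true for $\sigma_n^2$.

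Up to $O(n^{-2})$, these autocovariances may be computed by drawing $X_{-\infty}^{-2L}$ from the true law and continuing with $\hat g$ until time $L$. The density of this law with respect to the true one is $\prod_{-2L<t\le L}(1+\xi_t)$, where
$$\xi_t=\frac{\hat g(X_t|X_{-\infty}^{t-1})}{g(X_t|X_{-\infty}^{t-1})}-1.$$
Here $|\xi_t|\le C\varepsilon_\infty$, $\mathbb E|\xi_t|=\varepsilon_1$, and $\xi_t$ has conditional mean zero given the past. The product differs from $1+\sum_t\xi_t$ by $O(L^2\varepsilon_\infty\varepsilon_1)$ in $L_1$. The mean of $f_0$ under the modified law is $O(L\varepsilon_1)$. Therefore
$$\hat\sigma_n^2-\sigma_n^2=\sum_{|j|\le L}\ \sum_{-2L<t\le L}\mathbb E[f_0f_j\xi_t]+O(L^3\varepsilon_\infty\varepsilon_1+L^2/n).$$

Suppose that $\{i,j,t\}$ has diameter $l\ge L$. One of its extreme points is at distance at least $l/2$ from the other two. All three variables $f_i,f_j,\xi_t$ are centered, and $\xi_t$ is uniformly within $C\gamma^{l/4}$ of a function of the letters at times in $[t-l/4,t]$. So (5.4) gives $|\mathbb E[f_if_j\xi_t]|\le C\gamma^{l/4}$.

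By stationarity, the double sum above thus equals $\sum_{-L<i,j\le L}\mathbb E[f_if_j\xi_1]+O(1/n)$, because both sums contain each configuration of diameter less than $L$ exactly once. The terms with $i,j\le0$ vanish, and the others add up to $\Lambda(\hat g-g)$. □

*Assertion (i).* Put
$$G_s(w)=D(w)^{1-2s}P(w)^{3s-1}=P(w)^{1/2}e(w)^{1/2-s}.$$
Its pressure $\Psi(1-2s,3s-1)$ is nondecreasing in $s$, since $e$ is bounded. It is negative for small $s>0$, since $e(w)\le CP(w)\gamma^{|w|}$ and $P(w)\ge c_0^{|w|}$. So $\theta>0$. For $s<\theta$, (5.11), (5.8) and (5.7) give
$$\varepsilon_1\le C\sum_{w\in\hat\tau}(\delta P(w))^{1/2}\le C\delta^{1/2}\Big(1+\sum_{e(w)\ge c\delta}P(w)^{1/2}\Big)\le C\delta^s\Big(1+\sum_wG_s(w)\Big)=O(\delta^s).$$
Lemma 5.6 now proves (i).

*Assertion (ii).* By (5.14), $-\log e(w)$ grows linearly in $|w|$, uniformly in $w$. Hence the pressure of $G_s$ is continuous and strictly increasing on $[0,1/2]$. It is positive at $s=1/2$, because $\sum_{|w|=k}P(w)^{1/2}\ge(1-c_0)^{-k/2}$. So $\theta<1/2$ is its unique root.

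Fix $s\in(\theta,1/2)$ so close to $\theta$ that the remainder in Lemma 5.6 is $o(n^{-s})$. This is possible because $\varepsilon_\infty\varepsilon_1\le n^{-\theta-c}$. It suffices to show that $\Lambda(\hat g-g)\le-cn^{-s}$ for every such $s$.

By (5.8), (5.13) and (5.14), every $w\in\hat\tau$ satisfies $P(w)\lambda(w)^2\asymp e(w)\asymp\delta$. Since $\sum_wG_s(w)=\infty$, Lemma 5.4(i) gives
$$W:=\sum_{w\in\hat\tau}P(w)\lambda(w)\asymp\delta^s\sum_{w\in\hat\tau}G_s(w)\ge cn^{-s}.\tag{5.15}$$

Let $k_1=\lfloor c_1\log n\rfloor$. For small $c_1>0$, all words shorter than $k_1$ are internal, by (5.8), (5.13) and (5.14). With $\eta_w=\hat P(\cdot|w)-P(\cdot|w)$ we decompose
$$\hat g-g=\sum_{|w|=k_1}\eta_w1_{[w]}+\sum_{w\in\hat{\mathcal I},\,|w|\ge k_1}\zeta_w+\sum_{w\in\hat\tau}\zeta'_w,$$
where
$$\zeta_w=\sum_b(\eta_{bw}-\eta_w)1_{[bw]},\qquad\zeta'_w=(P(\cdot|w)-g)1_{[w]}.$$
By (5.9), the first sum contributes at most $CL^2(|\mathcal X|^{k_1}\log n/n)^{1/2}$ to $\Lambda$. This is $o(n^{-s})$ for small $c_1$.

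For the other sums we use a local form of $\Lambda$. Let $k=|w|\in[k_1,m]$. The entries of $M_w$ are comparable to each other. So the conditional laws of $Z_0$ given two pasts in $[w]$ differ by at most $C\|{\wedge^2}M_w\|/P(w)^2$, which is at most $n^{-c}$ by (5.13). Hence $U$ and $V$ vary by at most $CLn^{-c}$ and $CL^2n^{-c}$ on $[w]$.

Put $U_w(a)=U(x,a)$ for one fixed $x\in[w]$. This is bounded, by (5.4). Suppose that $\zeta$ vanishes off $[w]$, is bounded by $y$, and has conditional mean $O(yn^{-c})$ on $[w]$. The variables $f_i$ with $-k<i\le0$ are constant on $[w]$. Therefore
$$\Lambda(\zeta)=2\sum_{-L<i\le-k}\ \sum_aU_w(a)\,\mathbb E[f_i\,\zeta(a|X_{-\infty}^0)]+O(L^2n^{-c}yP(w)).\tag{5.16}$$

*The bias terms.* Apply (5.16) to $\zeta'_w$, which has conditional mean zero, with $y=\lambda(w)$. The sum over $a$ equals
$$-P(w)\,\mathrm{Cov}(f_i,U_w(X_1)\,|\,w)=-P(w)\,\mathrm{Cov}\big(\varphi^{(i)}(Z_{-k}),\psi(Z_0)\,\big|\,w\big),$$
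where $\varphi^{(i)}(z)=\mathbb E[f_i|Z_{-k}=z]$ and $\psi(z)=\mathbb E[U_w(X_1)|Z_0=z]$. Each $\varphi^{(i)}$ is nondecreasing, and $\varphi^{(-k)}=\bar f$.

The difference $U_w(a)-f(a)$ is the mean of a nondecreasing function of $Z_1$ under a posterior law, and this law increases with $a$ in likelihood ratio order. So the difference is nondecreasing in $a$. It follows that $\psi$ is $T\bar f$ plus a nondecreasing function. By (5.12) and (5.13), all the covariances are nonnegative, and the one for $i=-k$ is at least $c\lambda(w)$. Thus, for large $n$,
$$\sum_{w\in\hat\tau}\Lambda(\zeta'_w)\le-cW.\tag{5.17}$$

*The sampling terms.* The function $\zeta_w$ is bounded by $C\nu_w$. Its conditional mean on $[w]$ is
$$\sum_b\Big(\frac{P(bw)}{P(w)}-\frac{N(bw)}{N(w)}\Big)\big(\hat P(\cdot|bw)-P(\cdot|w)\big)+O(1/N(w)),$$
where the last term accounts for an occurrence of $w$ at the start of the sample. By (5.9) this is $O(\nu_w(\nu_w+\lambda(w)))=O(\nu_wn^{-c})$, so (5.16) applies.

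As $\zeta_w$ depends only on $X_{-k}^0$, (5.4) bounds the $i$-th term in (5.16) by $C\gamma^{-k-i}\nu_wP(w)$. Hence
$$|\Lambda(\zeta_w)|\le C\nu_wP(w)=C(P(w)\log n/n)^{1/2}.$$
By (5.4), $\sum_bP(bw)^{1/2}\ge(1+c)P(w)^{1/2}$. Summing this over the internal nodes gives
$$\sum_{w\in\hat{\mathcal I}}P(w)^{1/2}\le C\sum_{w\in\hat\tau}P(w)^{1/2}\le C\delta^{-1/2}W.$$
The sampling terms therefore contribute at most $C(\log n/K_n)^{1/2}W\le CC_0^{-1/2}W$. For large $C_0$ this is less than half of the amount in (5.17). By (5.15), $\Lambda(\hat g-g)\le-cn^{-s}$, as required. □

**Proof of Corollary 4.1.**

In (i), submultiplicativity and $D(w)\le\|{\wedge^2}M_w\|$ give $\Psi(1/3,0)<0$. For $1/3<s<1/2$, the bound $P(w)\le1$ and Hölder's inequality give
$$\Psi(1-2s,3s-1)\le(3-6s)\Psi(1/3,0)+(6s-2)\log|\mathcal X|.$$
This is negative for $s$ close to $1/3$.

In (ii), (5.13) gives $D(w)\asymp\prod_i\det M_{w_i}$, so that $\Psi(1/3,0)=\log\kappa$. The assertion follows because $\Psi(1-2s,3s-1)$ is strictly increasing in $s$ and vanishes at $\theta$. □
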